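\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\def\de{{\rm d}}
\def\ep{\varepsilon}
\def\ind{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Optimal volatility estimation for discretely observed diffusion processes with unknown distributional drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalar diffusion $\de X_t=V'(X_t)\de t+\sqrt\theta\,\de W_t$ is recorded at $n$ equally spaced times in a fixed interval. The potential $V$ is unknown and only H\"older continuous of order $\gamma\in(0,1]$, so the drift may be a distribution. We prove that the minimax rate for the volatility $\theta$ is $n^{-\min\{1/2,\,4\gamma/(4\gamma+1)\}}$, and that the unknown drift causes no loss of efficiency if and only if $\gamma>1/4$. The least squares estimator, that is the realized variance, has worst case rate $n^{-\min\{1/2,\gamma\}}$ and is therefore suboptimal for every $\gamma<1/2$. The optimal estimator corrects it using the spatial clustering of the observations at scales far below the size of one increment. We also treat a volatility which changes at an unknown time.
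\end{abstract}

\section{Introduction}
A basic principle of high frequency statistics is that the volatility of a diffusion can be estimated without knowing the drift; see Genon-Catalot and Jacod (1993). Volatility change point analysis rests on this principle. De Gregorio and Iacus (2008) study least squares estimators for $\de X_t=b(X_t)\de t+\sqrt\theta\,\de W_t$ with an unknown continuously differentiable $b$. Iacus and Yoshida (2012) and Bibinger {\it et al.} (2017) allow any locally bounded drift process. In this paper we find the exact point at which the principle fails.

The natural setting is a drift $b=V'$ with $V$ continuous but not differentiable. Such equations describe motion in a random medium or in a rough energy landscape; see Brox (1986), Zwanzig (1988) and Flandoli {\it et al.} (2003). It has been known since Lifson and Jackson (1962) that small ripples in $V$ slow the process down. For a potential with one periodic fine scale, Pavliotis and Stuart (2007) show that the realized variance estimates $\theta$ if the sampling resolves that scale, and a smaller homogenized coefficient if it does not. A H\"older potential can have ripples at all scales, so no sampling frequency resolves them.

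If $V$ has H\"older exponent $\gamma$, the realized variance can have a bias of order $n^{-\gamma}$. This suggests a threshold at $\gamma=1/2$. We show that the true threshold is $\gamma=1/4$. Above it there is an estimator with the same limit law as the efficient estimator in the model without drift. At and below it no such estimator exists, and the optimal rate is $n^{-4\gamma/(4\gamma+1)}$. The gain is possible because the process returns about $\sqrt n$ times to each interval of length $n^{-1/2}$ in its range. The observed values cluster in the wells of the ripples, and this reveals how much the ripples have slowed the process. To our knowledge, minimax rates for the volatility under a distributional drift have not been obtained before.

The exponent $4\gamma/(4\gamma+1)$ is familiar from integral functionals of a density; see Bickel and Ritov (1988), Birg\'e and Massart (1995), Kerkyacharian and Picard (1996) and Robins {\it et al.} (2008). From these papers we take the random sign prior and the truncated third order expansion. The effect of a rough mean on variance estimation in regression is studied by Wang {\it et al.} (2008) and Shen {\it et al.} (2020). For diffusions whose drift is a function, the invariant density enters the volatility estimators of Gobet {\it et al.} (2004) and Chorowski (2018). In our problem the data are one path on a fixed time interval, and their spatial density contains the local time as an unknown rough factor. Removing its effect is the main part of the proof.

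Section \ref{sec:model} describes the model, the failure of least squares and the corrected estimator. Section \ref{sec:asy} states the upper and lower bounds. Section \ref{sec:cp} adds a change point. The proofs are collected in the Appendix.

\section{The least squares estimator and its correction}\label{sec:model}
For $\theta>0$ and a bounded continuous function $V$, put $m=\exp(2V/\theta)$ and $S(x)=\int_0^x\de u/m(u)$. By the solution of
\begin{equation}\label{sde}
\de X_t=V'(X_t)\de t+\sqrt\theta\,\de W_t,\qquad X_0=0,
\end{equation}
we mean the diffusion with generator $\mathcal Lf=\frac{\theta}{2m}(mf')'$. Equivalently, $S(X)$ is the weak solution, unique in law, of $\de S(X_t)=\sqrt\theta\,m(X_t)^{-1}\de W_t$. For Lipschitz $V$ this is the usual meaning of \eqref{sde}. If $f$ and $mf'$ are $C^1$, It\^o's formula for $f\circ S^{-1}$ gives
\begin{equation}\label{ito}
\de f(X_t)=\mathcal Lf(X_t)\de t+\sqrt\theta f'(X_t)\de W_t .
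\end{equation}
We fix $\gamma\in(0,1]$, $R>0$ and a nondegenerate compact interval $\Theta\subset(0,\infty)$.
\begin{itemize}
\item[A1.] $\theta\in\Theta$, $\|V\|_\infty\le R$ and $|V(x)-V(y)|\le R|x-y|^\gamma$ for all $x,y$.
\end{itemize}
The data are $X_i=X_{i\Delta_n}$, $i=0,\dots,n$, with $\Delta_n=1/n$. All asymptotic statements are uniform: they hold along every sequence $(\theta_n,V_n)$ satisfying A1.

Let $Z_i=(X_i-X_{i-1})/\sqrt{\Delta_n}$. The least squares estimator is
$$\bar\theta_n=\arg\min_\theta\sum_{i=1}^n(Z_i^2-\theta)^2=\sum_{i=1}^n(X_i-X_{i-1})^2 .$$
If $m$ were known, we would replace the squared increment by
$$\phi(x,y)=2\int_x^y\frac{\de v}{m(v)}\int_x^vm(u)\de u .$$
Indeed $\mathcal L\phi(x,\cdot)=\theta$, so the variables
$$e_i=\phi(X_{i-1},X_i)-\theta\Delta_n$$
are martingale differences. The first result compares $\bar\theta_n$ with their sum.

\begin{theorem}\label{thLS}
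Under A1 we have $\bar\theta_n-\theta=\sum_{i=1}^ne_i-B_n$, where
\begin{equation}\label{clte}
\frac{\sqrt n}{\sqrt2\,\theta}\sum_{i=1}^ne_i\stackrel{d}{\to}N(0,1),\qquad B_n=O_p(n^{-\gamma})+o_p(n^{-1/2}).
\end{equation}
If $\gamma\le1/2$ and $V_n(x)=\frac R2n^{-\gamma/2}\cos(\sqrt n\,x)$, then $P(B_n\ge cn^{-\gamma})\to1$ for some $c>0$.
\end{theorem}

To see how the bias can be removed, let $I$ be the interval with end points $x,y$. Then
$$\frac{\phi(x,y)+\phi(y,x)}2=\iint_{I^2}\frac{m(u)}{m(v)}\de u\,\de v=(y-x)^2H_I,\qquad H_I=\frac1{|I|^2}\int_Im\int_I\frac1m\ \ge1 .$$
We split space into very small cells. Ratios of $m$ between nearby cells are estimated by ratios of counts, and the factor $H_J$ of each cell $J$ is estimated separately.

Let $K=2\lceil\exp\sqrt{\log n}\,\rceil$. Let $\eta$ and $\lambda$ be the integer powers of two in $[K^3/n,2K^3/n)$ and $[1/\log n,2/\log n)$. The \emph{cells} are the intervals $J=[k\eta,(k+1)\eta)$, $k\in\mathbb Z$. Write $I_i$ for the interval with end points $X_{i-1},X_i$. With $j$ ranging over $1\le j\le(n-1)/3$, put
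$$w(u,v)=3\,\#\{j:u,v\in I_{3j-1}\},\qquad w_{JJ'}=\int_J\int_{J'}w,$$
$$N_J=\#\{j\in K\mathbb N:X_{3j}\in J\}.$$
Let $\mathcal D$ be the family of intervals $[\alpha,\beta)\subset[-\log n,\log n]$ which contain $0$ and have end points in $\lambda\mathbb Z$. Let $\hat D$ be its largest member in which every cell has $N_J\ge\lambda K^2$. The corrected estimator is
\begin{equation}\label{est}
\hat\theta_n=\frac{\sum_{i=1}^n\ind_{\hat D}(X_{i-1})(X_i-X_{i-1})^2+\hat C}{\Delta_n\sum_{i=1}^n\ind_{\hat D}(X_{i-1})},
\end{equation}
where
\begin{equation}\label{corr}
\hat C=\sum_{J,J'\subset\hat D,\ J\ne J'}w_{JJ'}\left(\frac{N_J}{N_{J'}+1}\hat H_{J'}-1\right).
\end{equation}
If there is no such $\hat D$, we set $\hat\theta_n=\bar\theta_n$. The counts use only every $K$th value of $j$, so that they do not pick up the roughness of the local time.

It remains to define $\hat H_J$. If $\gamma>1/4$ we take $\hat H_J=1$. If $\gamma\le1/4$, let $L$ be the smallest integer such that $h=2^{-L}\eta\le n^{-2/(4\gamma+1)}$. For $y,y'\in J$ put
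$$\kappa_l(y,y')=2^l\,\ind\{y,y'\text{ lie in the same dyadic interval of length }2^{-l}\eta\}-1 .$$
Let $M_J$ be the number of points $X_{3j}\in J$ with $j$ odd. Then $\hat H_J$ is the average of
\begin{equation}\label{kern}
1+\kappa_L(y_1,y_2)-3\sum_{l=1}^{L-1}\kappa_{l\wedge(L-l)}(y_1,y_2)\,(\kappa_{l+1}-\kappa_l)(y_2,y_3)
\end{equation}
over all ordered triples of distinct points among these, with $\hat H_J=1$ if $M_J<3$.

\section{Asymptotic properties of the corrected estimator}\label{sec:asy}
We begin with the rate of convergence. Put
$$r_n=n^{-\min\{1/2,\ 4\gamma/(4\gamma+1)\}} .$$

\begin{theorem}\label{thrate}
Under A1, $\hat\theta_n-\theta=O_p(r_n)$ for every $\gamma\in(0,1]$.
\end{theorem}

For every $\gamma<1/2$ this improves on least squares by a power of $n$. At $\gamma=1/4$, for instance, the error falls from $n^{-1/4}$ to $n^{-1/2}$. For $\gamma>1/4$ the estimator does not depend on $\gamma$, and we can give its limit law.

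\begin{theorem}\label{thclt}
Under A1 with $\gamma>1/4$, we have $\hat\theta_n-\theta=\sum_{i=1}^ne_i+o_p(n^{-1/2})$. Hence
\begin{equation}\label{clt}
\frac{\sqrt n\,(\hat\theta_n-\theta)}{\sqrt2\,\theta}\stackrel{d}{\to}N(0,1).
\end{equation}
\end{theorem}

The variance $2\theta^2$ is the inverse Fisher information of the model in which $V$ is known to vanish. The next result shows that neither theorem can be improved.

\begin{theorem}\label{thlow}
For every $\gamma\in(0,1]$ there is $c>0$ such that
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{(\theta,V)}P_{\theta,V}\big(|T_n-\theta|\ge c\,r_n\big)\ge\frac13 ,$$
where $T_n$ ranges over all estimators and $(\theta,V)$ over A1. If $\gamma\le1/4$, no estimator satisfies \eqref{clt} uniformly under A1.
\end{theorem}

\begin{remark}
The estimator does not involve $R$ or $\Theta$. Freezing $V$ outside a large interval therefore extends Theorems \ref{thrate} and \ref{thclt} to any fixed locally $\gamma$-H\"older potential for which $X$ does not explode. In particular, \eqref{clt} holds for the diffusion of Brox (1986) in almost every Brownian environment.
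\end{remark}

\begin{remark}
The values of $K$, $\eta$ and $\lambda$ are chosen to shorten the proofs and are not meant for moderate $n$. For $\gamma\le1/4$ the estimator uses $\gamma$; we do not study adaptation in that range.
\end{remark}

\section{Estimation of the change point with distributional drift}\label{sec:cp}
Suppose now that $X$ follows \eqref{sde} with parameters $(\theta_1,V_1)$ until a fixed time $\tau_0\in(\delta_0,1-\delta_0)$, where $\delta_0>0$, and with $(\theta_2,V_2)$ afterwards. Both pairs satisfy A1 and may depend on $n$; the case $V_1=V_2$ is included. Put $\vartheta_n=\theta_2-\theta_1$.
\begin{itemize}
\item[A2.] $n^\gamma|\vartheta_n|\to\infty$ and $n\vartheta_n^2/\log n\to\infty$.
\end{itemize}
Following Bai (1994) and De Gregorio and Iacus (2008), let $\hat\tau_0=\hat k_0/n$, where
$$\hat k_0=\arg\min_{\delta_0n\le k\le(1-\delta_0)n}\ \min_{s_1,s_2}\Big\{\sum_{i\le k}(Z_i^2-s_1)^2+\sum_{i>k}(Z_i^2-s_2)^2\Big\}.$$
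The two segment means have the bias described in Theorem \ref{thLS}, so we replace them. Let $b_n=\lceil n/\log n\rceil$, $k_-=b_n(\lfloor\hat k_0/b_n\rfloor-1)$ and $k_+=k_-+3b_n$. Define
$$\hat\theta_1=\frac n{k_-}\,\hat\theta_{k_-}(X_0,\dots,X_{k_-}),\qquad
\hat\theta_2=\frac n{n-k_+}\,\hat\theta_{n-k_+}\big((X_i-X_{k_+})_{k_+\le i\le n}\big).$$

\begin{theorem}\label{thcp}
Under A1 and A2,
$$\hat\tau_0-\tau_0=O_p\Big(\frac1{n\vartheta_n^2}\Big),\qquad\hat\theta_j-\theta_j=O_p(r_n),\quad j=1,2 .$$
If $\vartheta_n\to0$, then for a two-sided Brownian motion $\mathcal W$,
$$\frac{n\vartheta_n^2(\hat\tau_0-\tau_0)}{2\theta_1^2}\stackrel{d}{\to}\arg\max_v\Big\{\mathcal W(v)-\frac{|v|}2\Big\}.$$
If $\gamma>1/4$, then
$$\sqrt{\frac n2}\left(\sqrt{\tau_0}\,\frac{\hat\theta_1-\theta_1}{\theta_1},\ \sqrt{1-\tau_0}\,\frac{\hat\theta_2-\theta_2}{\theta_2}\right)$$
converges in law to a pair of independent standard normal variables.
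\end{theorem}

\section{Appendix}
We write $\ep=n^{-1/2}$, $\langle x\rangle=1+|x|/\ep$, $\nabla f=f(u)-f(v)$, and $\varphi_s$ for the $N(0,s)$ density. Constants $c,C$ are uniform under A1.

The notation $A\prec a$, or $A=O_\prec(a)$, means that $\|A\|_{L^p}\le C_{p,\nu}n^\nu a$ for all $p\ge1$ and $\nu>0$, uniformly in all parameters. Such bounds may be multiplied, integrated, and maximized over polynomially many indices. Note that $K\prec1$ and $\eta\prec\ep^2$, while $K$ exceeds every power of $\log n$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-p})$ for all $p$. The martingale inequalities and limit theorems that we use are in Hall and Heyde (1980).

Let $q_t(x,y)m(y)$ be the transition density of $X$. The kernel $q_t$ is symmetric. Since $c\le m\le C$, the measure $m(x)\de x$ satisfies volume doubling and the Poincar\'e inequality. The Gaussian bounds and the parabolic Harnack inequality of Sturm (1996) then give, for every $\kappa>1$,
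\begin{equation}\label{gauss}
\begin{gathered}
ct^{-1/2}e^{-C(x-y)^2/t}\le q_t(x,y)\le C_\kappa\,\varphi_{\kappa\theta t}(x-y),\\
q_s(x,y)\le Cq_t(x,y)\quad\text{for }t/2\le s\le t.
\end{gathered}
\end{equation}

Let $\Lambda$ be the local time defined by $\int_0^1f(X_t)\de t=\int f\Lambda m$. We can write $S(X_t)=B_{\varsigma_t}$, where $B$ is a Brownian motion and $c\le\varsigma_1\le C$. If $L^B$ is the local time of $B$, then
\begin{equation}\label{tc}
\Lambda(x)=\theta^{-1}L^B_{\varsigma_1}(S(x)).
\end{equation}
The bound $\|\sup_{s\le C}|L_s^B(y)-L^B_s(y')|\|_{L^p}\le C_p|y-y'|^{1/2}$ (Revuz and Yor, 1999, Chapter VI) gives $\nabla\Lambda\prec|u-v|^{1/2}$. Also $\Lambda(u)\prec1$, and w.o.p.
\begin{equation}\label{incr}
\max_i|I_i|\le\ep\log n,\qquad\sup_{t\le1}|X_t|<\log n .
\end{equation}

\begin{lemma}\label{lker}
With $d=1+|x-y|/\sqrt t$,
\begin{equation}\label{grad}
|\partial_tq_t(x,y)|\le Ct^{-1}d^4q_t(x,y),\qquad|\partial_yq_t(x,y)|\le Ct^{-1/2}d^2q_t(x,y).
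\end{equation}
Moreover, if $\delta\ge\Delta_n$ and the sums run over $t\in\{\delta,2\delta,\dots\}\cap(0,2]$, then
\begin{equation}\label{sums}
\delta\sum q_t\le C,\qquad\delta\sum|\partial_yq_t|\le C\log n,\qquad\delta\sum|\partial_x\partial_yq_t|\le\frac C{\sqrt\delta+|x-y|}.
\end{equation}
\end{lemma}
\begin{proof}
By the spectral theorem, $q_z(x,y)=\big(e^{(z-t/4)\mathcal L}q_{t/8}(x,\cdot),q_{t/8}(y,\cdot)\big)_{L^2(m)}$ is holomorphic in $\Re z>t/4$ and bounded there by $Ct^{-1/2}$. Its Taylor polynomial $Q$ of degree $k$ at $t$ thus approximates it on $[3t/4,t]$ within $Ct^{-1/2}2^{-k}$. For $k=\lceil C'd^2\rceil$ with $C'$ large, \eqref{gauss} gives $|Q|\le Cq_t(x,y)$ on that interval. Markov's inequality for polynomials gives $|Q'(t)|\le8k^2t^{-1}\sup_{[3t/4,t]}|Q|$, which is the first bound.

The function $f=m\,\partial_yq_t/q_t$ of the second variable satisfies
$$f'=\frac{2m}\theta\frac{\partial_tq_t}{q_t}-\frac{f^2}m\le\frac{Cd^4}t-cf^2\qquad\text{on }[y-\sqrt t,y+\sqrt t].$$
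If $|f(y)|$ exceeded a large multiple of $d^2/\sqrt t$, then $f$ would blow up inside this interval, to the right of $y$ if $f(y)<0$ and to the left if $f(y)>0$. This proves the second bound.

It follows that $|\partial_yq_t|\le Ct^{-1/2}\varphi_{Ct}(x-y)$. The Chapman--Kolmogorov equation then gives $|\partial_x\partial_yq_t|\le Ct^{-1}\varphi_{Ct}(x-y)$. Summation yields \eqref{sums}.
\end{proof}

Let $\Delta_n\le\delta\le3K\Delta_n$, and let $F$ be a functional of a path of duration $\delta$. We say that $F$ is \emph{located at $u$} if $F\prec\langle x-u\rangle^{-3}$ for the diffusion started at $x$, uniformly in $x$. Put $\bar F=\int E_x(F)\,m(x)\de x$. Denote by $F_1,\dots,F_k$ the values of $F$ on $k$ consecutive time blocks of duration $\delta$, with $k\delta\le2$. Part (i) below is a version of the local time approximations of Jacod (1998) that is uniform under A1.

\begin{lemma}\label{lavg}
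(i) If $F$ is located at $u$ and the union of the blocks differs from $[0,1]$ by a time $O(\delta)$, then
$$\sum_jF_j=\delta^{-1}\bar F\Lambda(u)+O_\prec(\ep^{-1/2}).$$
(ii) Let $D\subset[-\log n,\log n]$. If $F^u$ is located at $u$ and $\bar F^u=0$ for each $u\in D$, then $\sum_{j\le k}\int_DF^u_j\,\de u\prec\ep\sqrt k$.
\end{lemma}
\begin{proof}
Suppose first that $\bar F=0$. Put $g(x)=E_xF$ and $\Gamma(y)=\int_{-\infty}^ygm$, so that $\Gamma(y)\prec\ep\langle y-u\rangle^{-2}$. For $r\le k$ let
$$G_r(x)=\sum_{s=1}^rE_xg(X_{s\delta})=-\sum_{s=1}^r\int\partial_yq_{s\delta}(x,y)\Gamma(y)\de y .$$
By \eqref{sums}, $G_r\prec1$ and $G_r'(x)\prec\ep^{-1}\langle x-u\rangle^{-1}$.

Let $\xi_0,\dots,\xi_k$ be the positions at the ends of the blocks. The Doob martingale of $\sum F_j$ starts from $(g+G_{k-1})(\xi_0)$. Its $j$th increment is $F_j+(g+G_{k-j-1})(\xi_j)$ minus its conditional mean, the second summand being absent for $j=k$. The conditional $L^p$ norms of this increment are $\prec\langle\xi_{j-1}-u\rangle^{-1}$.

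By \eqref{gauss}, the sum $\sum_j\langle\xi_{j-1}-u\rangle^{-2}$ has mean at most $C/\ep$ from every starting point. By the Markov property its $p$th moment is at most $p!(C/\ep)^p$. The Burkholder--Rosenthal inequality now gives $\sum F_j\prec\ep^{-1/2}$.

For general $F$, let $F^0$ be $\ep^{-1}$ times the local time at $u$ accumulated in one block. The Markov property gives $E_x(\ep F^0)^p\le p!(C\sqrt\delta)^{p-1}\int_0^\delta q_t(x,u)\de t$. Thus $F^0$ is located at $u$, and $\bar F^0=\delta/\ep$. Since $\bar F\prec\ep$, we can apply the first case to $F-\ep\delta^{-1}\bar FF^0$. The mismatch between the blocks and $[0,1]$ contributes $O_\prec(1)$. This proves (i).

For (ii), integrate the martingale over $u$. Its increments are then $\prec\ep$. Since $\int|\partial_yq_t|\de y\le Ct^{-1/2}$, its initial value is $\prec\ep+\ep^2\sum_{s\le k}(s\delta)^{-1/2}\prec\ep\sqrt k$. Burkholder's inequality concludes the proof.
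\end{proof}

Let $U=\log m$. Splitting $\phi$ into its symmetric and antisymmetric parts gives
\begin{equation}\label{dec}
(X_i-X_{i-1})^2=\theta\Delta_n+e_i-c_i-a_i,
\end{equation}
where
$$c_i=\iint_{I_i^2}(\cosh\nabla U-1),\qquad a_i=\sgn(X_i-X_{i-1})\iint_{I_i^2}\sgn(v-u)\sinh\nabla U .$$
Clearly $0\le c_i\le C|I_i|^{2+2\gamma}$ and $|a_i|\le C|I_i|^{2+\gamma}$. For $D\in\mathcal D$ put
$$C_D=\iint_{D^2}w\,(\cosh\nabla U-1)=\iint_{D^2}w(u,v)\Big(\frac{m(u)}{m(v)}-1\Big).$$

\begin{lemma}\label{ldec}
(i) Given the past, $e_i$ has variance $2\theta^2\Delta_n^2(1+O(\ep^\gamma))$ and $L^p$ norm at most $C_p\Delta_n$.

(ii) Over any $k$ consecutive indices,
$$\sum a_i\prec\ep^{2+\gamma}\sqrt k,\qquad\sum c_i\le Ck\ep^{2+2\gamma}+O_\prec(\ep^{2+\gamma}\sqrt k).$$

(iii) For $D\in\mathcal D$, $\ \sum_{i=1}^n\ind_D(X_{i-1})(c_i+a_i)=C_D+O_\prec(\ep^{1+\gamma})$.
\end{lemma}
\begin{proof}
We have $\phi\le C(y-x)^2$ and $(\partial_y\phi)^2=4\phi+O(|y-x|^{2+\gamma})$. By \eqref{ito}, the conditional variance of $e_i$ is $4\theta\int_0^{\Delta_n}\theta t\,\de t+O(\ep^{4+\gamma})$. This gives (i). The bound on $\sum c_i$ follows by subtracting conditional means and using Burkholder's inequality.

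Let $a_i^D,c_i^D$ be the integrals restricted to $D^2$. Then $a_i^D=\ep^{1+\gamma}\int_DF_i^u\de u$ with $F^u$ located at $u$. The functional $F^u$ changes sign when the end points of the increment are exchanged, so $\bar F^u=0$ by the symmetry of $q$. Lemma \ref{lavg}(ii) gives $\sum a_i^D\prec\ep^{2+\gamma}\sqrt k$. Taking $D=[-\log n,\log n]$ and using \eqref{incr} proves (ii).

In (iii), the $i$th summand equals $c_i^D+a_i^D$ unless $I_i$ contains an end point of $D$. By Lemma \ref{lavg}(i) there are $O_\prec(\ep^{-1})$ such indices, each contributing $O_\prec(\ep^{2+\gamma})$. Finally,
$$c^D_{3j}+c^D_{3j+1}-2c^D_{3j-1}=\ep^{1+2\gamma}\int_DF_j^u\de u,$$
where now $\delta=3\Delta_n$, and $\bar F^u=0$ because $m$ is invariant. Hence $\sum_ic_i^D=3\sum_jc_{3j-1}^D+O_\prec(\ep^{1+2\gamma})$, and $3\sum_jc^D_{3j-1}=C_D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thLS}]
By \eqref{dec}, $B_n=\sum(c_i+a_i)$. So \eqref{clte} follows from Lemma \ref{ldec} and the martingale central limit theorem. The cosine potential satisfies A1, and for it
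$$c_i\ge\tfrac12\iint_{I_i^2}(\nabla U)^2\ge c\,\ep^{2+2\gamma}\ind\{|I_i|\ge\ep\}.$$
By \eqref{gauss}, the event $|I_i|\ge\ep$ has conditional probability at least $c$. Hence $\sum c_i\ge cn^{-\gamma}$ with probability tending to one, while $\sum a_i\prec\ep^{1+\gamma}$ is of smaller order.
\end{proof}

We turn to the corrected estimator. It is the same for all $\gamma>1/4$, and A1 implies A1 with any smaller exponent and radius $2R$. Until the end of the proof of Theorems \ref{thrate} and \ref{thclt} we may therefore assume $\gamma\le1/2$.

Let $\mathcal G$ be generated by the $X_i$ with $i$ not divisible by $3$. The function $w$ is $\mathcal G$-measurable. Given $\mathcal G$, the variables $X_{3j}$ are independent with densities $\rho_jm$, where
$$\rho_j(u)=\frac{q_{\Delta_n}(X_{3j-1},u)\,q_{\Delta_n}(u,X_{3j+1})}{q_{2\Delta_n}(X_{3j-1},X_{3j+1})}.$$
Put $d=\langle X_{3j-1}-u\rangle+\langle X_{3j+1}-u\rangle$. From \eqref{grad}, and then from $\int\rho_jm=1$, we get
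\begin{equation}\label{rho}
|\rho_j'(u)|\le C\ep^{-1}d^2\rho_j(u),\qquad\rho_j(u)\le C\ep^{-1}d^2 .
\end{equation}
When we integrate over $X_{3j+1}$, the denominator of one factor $\rho_j$ cancels. Bounding the other factors by \eqref{rho} gives
\begin{equation}\label{rhom}
E\big(|\ep\rho_j(u)|^p+|\ep^2\rho_j'(u)|^p\,\big|\,X_{3j-1}=x\big)\le C_pe^{-c(x-u)^2/\ep^2}.
\end{equation}
Thus $\ep\rho_j(u)$ and $\ep^2\rho_j'(u)$ are located at $u$, with $\bar F=\ep$ and $\bar F=0$ respectively.

From now on $\delta=3K\Delta_n$. Define
$$\ell(u)=\delta\sum_{j\in K\mathbb N}\rho_j(u),\qquad\bar w(u,v)=n\int P_x(u,v\in I_1)\,m(x)\de x .$$
The kernel $\bar w$ is deterministic and bounded by $C\varphi_{C\Delta_n}(u-v)$. Lemma \ref{lavg}(i) gives
\begin{equation}\label{loc}
\begin{gathered}
\ell(u)-\Lambda(u)\prec\ep^{1/2},\qquad\ell'(u)\prec\ep^{-1/2},\\
w(u,v)-\bar w(u,v)\ell(v)\prec\ep^{-1/2},\qquad\delta^2\sum_{j\in K\mathbb N}\rho_j(u)^2\prec\ep .
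\end{gathered}
\end{equation}
Let $\tilde C_D$ be the sum \eqref{corr} with $D$ in place of $\hat D$ and the true $H_{J'}$ in place of $\hat H_{J'}$.

\begin{lemma}\label{lcoarse}
$\tilde C_{\hat D}-C_{\hat D}=o_p(\ep)$.
\end{lemma}
\begin{proof}
All sums over $j$ run over multiples of $K$. Let $\mu_J=E(N_J|\mathcal G)=\delta^{-1}\int_J\ell m$. By Bernstein's inequality, with overwhelming conditional probability,
\begin{equation}\label{bern}
|N_J-\mu_J|\le(\sqrt{\mu_J}+\log n)\log n\qquad\text{for all }J\subset[-\log n,\log n].
\end{equation}
Call $D\in\mathcal D$ \emph{admissible} if $\mu_J\ge\lambda K^2/2$ for all its cells. This is a $\mathcal G$-measurable property, and $\hat D$, when it exists, has it w.o.p. The family $\mathcal D$ has $O(\log^4n)$ members. So it suffices to fix $D$, work on the event that it is admissible, and show that $\tilde C_D-C_D$ has $L^1$ norm $O(\ep K^{-1/2}\log^4n)$ there, after discarding an event of probability $O(n^{-p})$.

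By \eqref{incr}, only pairs $(u,v)\in D^2$ with $|u-v|\le\ep\log n$ matter, and all double integrals below are over this set. By \eqref{loc}, $\nabla\ell\prec\ep^{1/2}$ on it, and $\ell$ oscillates by $O_\prec(\ep^{3/2})$ on a cell. Since $\eta/\delta\asymp K^2$, admissibility gives $\ell\ge c\lambda$ on $D$. Let $m_J$ be the mean of $m$ on $J$. For such a pair with $u\in J$, $v\in J'$, we obtain
\begin{equation}\label{mu}
\frac{\mu_J}{\mu_{J'}}=\frac{m_J\,\ell(u)}{m_{J'}\ell(v)}+O_\prec(\ep^{3/2})=1+O_\prec(\ep^\gamma),\qquad
\sum_{J'}w_{JJ'}\le C\int_J\ell\le C\delta\mu_J .
\end{equation}
Also $H_J=1+O(\eta^{2\gamma})$, $\mu_J\prec1$ and $\iint w\prec1$.

\smallskip
\emph{Step 1: the conditional variance.} Adding one point to the cell $J$ changes $\tilde C_D$ by
$$\sum_{J'\ne J}w_{JJ'}\left(\frac{H_{J'}}{N_{J'}+1}-\frac{N_{J'}H_J}{(N_J+1)(N_J+2)}\right).$$
By \eqref{bern} and \eqref{mu}, every count in this sum equals $\mu_J(1+O(K^{-1}\log^2n))$. The leading terms cancel, and the change is $O(\delta K^{-1}\log^2n)$. If \eqref{bern} fails, the change is bounded by a power of $n$. The Efron--Stein inequality bounds the variance by the sum of the mean squared effects of deleting one point. There are at most $1/\delta$ points, so
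$${\rm Var}(\tilde C_D|\mathcal G)\le C\delta K^{-2}\log^4n\le C\ep^2K^{-1}\log^4n .$$

\emph{Step 2: the conditional mean.} For $J\ne J'$ put $p_j=\int_J\rho_jm$ and $p_j'=\int_{J'}\rho_jm$. These are all $\prec\ep$. Using $(N+1)^{-1}=\int_0^1(1-s)^N\de s$ and the fact that $e^{-\mu_{J'}}$ is smaller than any power of $\ep$, we get
\begin{align*}
E\Big(\frac{N_J}{N_{J'}+1}\Big|\mathcal G\Big)&=\sum_jp_j\int_0^1\prod_{i\ne j}(1-sp_i')\,\de s\\
&=\sum_jp_j\int_0^1e^{-s\mu_{J'}}\Big(1+sp_j'-\frac{s^2}2\sum_ip_i'^2\Big)\de s+O_\prec(\ep^2)\\
&=\frac{\mu_J}{\mu_{J'}}+\frac{\sum_jp_jp_j'}{\mu_{J'}^2}-\frac{\mu_J\sum_jp_j'^2}{\mu_{J'}^3}+O_\prec(\ep^2).
\end{align*}
The last two fractions are $\prec\ep$. For $u\in J$, $v\in J'$ put $\pi(u,v)=m_JH_{J'}/m_{J'}$. This is the mean of $m$ on $J$ times the mean of $1/m$ on $J'$, and $\pi-1\prec\ep^\gamma$. By \eqref{rhom}, $p_j=\eta m_J\rho_j(u)+O_\prec(\ep^2)$, and likewise for $p_j'$. Hence
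\begin{equation}\label{cm}
H_{J'}E\Big(\frac{N_J}{N_{J'}+1}\Big|\mathcal G\Big)=\pi(u,v)\frac{\ell(u)}{\ell(v)}+\frac{\delta^2\sum_j\rho_j(v)\nabla\rho_j}{\ell(u)\ell(v)}+O_\prec(\ep^{1+\gamma}).
\end{equation}

We subtract $1$ and integrate against $w$. The diagonal squares $J\times J$ may be included, because they have total $w$-mass $\prec\ep$ and the right side of \eqref{cm} is $1+O_\prec(\ep^\gamma)$. Replacing $m$ and $1/m$ by their cell means changes their integrals over an interval by $O(\eta^{1+\gamma})$. Therefore $\iint w(\pi-1)=C_D+O_\prec(\ep^{1+\gamma})$. By the symmetry of $w$ we arrive at
\begin{equation}\label{two}
E(\tilde C_D|\mathcal G)-C_D=\iint w\,(\pi-1)\frac{\nabla\ell}{\ell(v)}+\frac12\iint\frac{w\,T(u,v)}{\ell(u)\ell(v)}+O_\prec(\ep^{1+\gamma}),
\end{equation}
where
$$T(u,v)=(\nabla\ell)^2-\delta^2\sum_j(\nabla\rho_j)^2=\delta^2\sum_{j\ne j'}\nabla\rho_j\nabla\rho_{j'}\prec\ep .$$

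\emph{Step 3: the linear term.} By \eqref{loc}, replacing $w/\ell(v)$ by $\bar w$ in the first integral of \eqref{two} costs $O_\prec(\ep^{1+\gamma})$. The result is $\delta\ep^{\gamma-1}\sum_j\int_DF_j^u\de u$, with
$$F_j^u=\ep^{1-\gamma}\int\bar w(u,v)(\pi(u,v)-1)\nabla\rho_j\,\de v .$$
This functional is located at $u$ and has $\bar F^u=0$. By Lemma \ref{lavg}(ii), the first integral is $\prec\ep^{1+\gamma}$.

\smallskip
\emph{Step 4: the quadratic term.} In the second integral, replacing $w/\ell(v)$ by $\bar w$ costs $O_\prec(\ep^{3/2})$. Divide $D$ into intervals $D'$ of length $\asymp\ep^{1/4}$. On each of them $\nabla\ell\prec\ep^{1/8}$, so freezing $\ell(u)$ there costs $O_\prec(\ep^{9/8})$. What remains is at most
$$C\log n\sum_{D'}|\Xi_{D'}|,\qquad\Xi_{D'}=\iint_{u\in D'}\bar w\,T .$$

We bound the unconditional second moment of $\Xi_{D'}$ by expanding $E\,T(u,v)T(u',v')$. The region $|u-u'|\le4\ep\log n$ contributes $O_\prec(|D'|\ep^3)$, since $T\prec\ep$. Outside it, the terms with a repeated index are smaller than any power of $\ep$, by \eqref{rhom} and the Cauchy--Schwarz inequality. For distinct indices $j_1<\dots<j_4$, conditional independence gives, with $t_a=3j_a\Delta_n\in\delta\mathbb N$,
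$$E\prod_{a=1}^4\rho_{j_a}(u_a)=q_{t_1}(0,u_1)\,q_{t_2-t_1}(u_1,u_2)\,q_{t_3-t_2}(u_2,u_3)\,q_{t_4-t_3}(u_3,u_4).$$
We need the fourfold difference of this product. It is the integral of its derivative $\partial_{u_1}\partial_{u_2}\partial_{u_3}\partial_{u_4}$ over a box with sides at most $\ep\log n$. Each factor receives $r\in\{0,1,2\}$ derivatives, at most one in each argument. By \eqref{sums}, $\delta$ times its sum over time is at most $C\delta^{-r/4}$. There are four derivatives in total, so the distinct indices contribute at most $C(\ep\log n)^4/\delta$. Consequently
$$E\,\Xi_{D'}^2\le C|D'|^2\ep^2K^{-1}\log^4n .$$
Since $\sum|D'|\le2\log n$, this gives the required bound.
\end{proof}

\begin{lemma}\label{lfine}
$\hat C-\tilde C_{\hat D}$ is $o_p(\ep)$ if $\gamma>1/4$, and $O_p(r_n)$ if $\gamma\le1/4$.
\end{lemma}
\begin{proof}
The difference equals $\sum_{J\subset\hat D}\Omega_J(\hat H_J-H_J)$, where $\Omega_J=\sum_{J'\ne J}w_{JJ'}N_{J'}/(N_J+1)$. Apply Lemma \ref{lavg}(i) and Bernstein's inequality to the odd values of $j$. They give $M_J\asymp n\int_J\ell$ on $\hat D$ w.o.p. With \eqref{bern} and \eqref{mu} we get
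\begin{equation}\label{om}
0\le\Omega_J\le CM_J/n,\qquad\sum\Omega_J\le C,\qquad M_J\ge c\lambda K^3 .
\end{equation}
If $\gamma>1/4$, the difference is thus $O(\eta^{2\gamma})=o(\ep)$.

Let $\gamma\le1/4$. Then $h^{2\gamma}\asymp r_n$, $(n^2h)^{-1}\asymp r_n^2$, $L=O(\log n)$, and $\eta^2\le h$ for large $n$. Condition on $\mathcal G$, on the $X_{3j}$ with $j$ even, and on the cells containing the $X_{3j}$ with $j$ odd. This fixes $\hat D$, $\Omega_J$ and $M_J$, and leaves the odd points independent.

Fix a cell $J$, write $[f]$ for the mean of $f$ on $J$, and put $g=m/m_J-1$. By \eqref{rho} and \eqref{incr}, an odd point in $J$ has density $1+g_j$ with respect to the uniform law, where
$$\|g_j-g\|_\infty\le C\eta\ep^{-1}\log^2n\prec\ep,\qquad\|g\|_\infty+\|g_j\|_\infty\le C\eta^\gamma .$$
Let $\Pi_l$ denote averaging over the dyadic intervals of length $2^{-l}\eta$. Put $d_l=\Pi_{l+1}-\Pi_l$ and $s(l)=l\wedge(L-l)$. For three points with densities $1+g_1,1+g_2,1+g_3$, the mean of \eqref{kern} is
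$$1+[\Pi_Lg_1\,\Pi_Lg_2]-3\sum_{l=1}^{L-1}[\Pi_{s(l)}g_1\,d_lg_2\,d_lg_3].$$
Replacing each $g_j$ by $g$ costs $O_\prec(\ep\eta^\gamma)=o(r_n)$. On the other hand,
$$H_J=[(1+g)^{-1}]=1+[g^2]-[g^3]+O(\eta^{4\gamma}),\qquad[g^3]=3\sum_{l\ge1}[\Pi_lg\,(d_lg)^2].$$
The last identity follows by telescoping $[(\Pi_lg)^3]$, since $\Pi_0g=0$ and odd powers of $d_lg$ have mean zero on each interval of level $l$. Now $\|g-\Pi_lg\|_\infty\le C(2^{-l}\eta)^\gamma$. So the conditional bias of $\hat H_J$ is at most a constant times
$$r_n+\eta^{4\gamma}+h^{2\gamma}+\sum_{L/2<l<L}(2^{l-L}\eta)^\gamma(2^{-l}\eta)^{2\gamma}\le Cr_n+C(\eta h)^{3\gamma/2}\le Cr_n .$$

For the variance, note that $\kappa_L$ has second moment $O(2^L)$ and bounded conditional mean given one argument. The $l$th cubic term of \eqref{kern} is symmetric in $y_2,y_3$ and has second moment $O(2^{s(l)+l})=O(2^L)$. Integrating out $y_1$ replaces its first factor by $\Pi_{s(l)}g_1(y_2)$. Integrating out $y_3$ replaces its second factor by $d_lg_3(y_2)$. Thus its conditional mean given two arguments has second moment $O(\eta^{2\gamma}2^L)$, and its conditional mean given one argument is $O(\eta^\gamma)$.

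Grouping pairs of triples by the number of points they share, we obtain
$${\rm Var}(\hat H_J)\le C\Big(\frac1{M_J}+\frac{2^L}{M_J^2}+\frac{L^22^L}{M_J^3}\Big)\le C\Big(\frac1{M_J}+\frac{\eta}{hM_J^2}\Big).$$
Different cells are conditionally independent. By \eqref{om}, the whole sum has conditional mean $O(r_n)$ and conditional variance at most $C(n^{-1}+|\hat D|/(n^2h))$. Finally $|\hat D|=O_p(1)$, because $\hat D$ lies within $\eta$ of the range of $X$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thrate} and \ref{thclt}]
We first check that $\hat D$ exists with probability tending to one, and that its end points approach $\min_{t\le1}X_t$ and $\max_{t\le1}X_t$ in probability. Brownian local time is jointly continuous and strictly positive in the interior of the range (Ray, 1963). By monotonicity in time, this holds at all times simultaneously. Hence, for $\zeta>0$, the minimum of $L_s^B(y)$ over
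$$c\le s\le C,\qquad\min_{[0,s]}B+\zeta\le y\le\max_{[0,s]}B-\zeta$$
is a positive random variable whose law does not depend on $(\theta,V)$. Also $0$ is interior to the range of $B$ on $[0,c]$, and $S$ is uniformly bi-Lipschitz. Since $\lambda\to0$, the claim follows from \eqref{tc}, \eqref{loc} and \eqref{bern}.

For $x\in\lambda\mathbb Z$ put
$$\mathcal N(x)=\Delta_n\sum_i\ind\{X_{i-1}<x\},\qquad\mathcal M(x)=\sqrt n\sum_i\ind\{X_{i-1}<x\}e_i .$$
By \eqref{gauss} and the Markov property, $\|\mathcal N(y)-\mathcal N(x)\|_{L^p}\le C_p|y-x|$. The Burkholder--Rosenthal inequality and Lemma \ref{ldec}(i) then give $E|\mathcal M(y)-\mathcal M(x)|^4\le C|y-x|^2$. By Kolmogorov's criterion, the linear interpolations of both processes are tight on compact sets. Both processes are constant on each side of the range of $X$, which is itself tight. Therefore
$$\Delta_n\sum_i\ind_{\hat D}(X_{i-1})=1+o_p(1),\qquad\sum_i\ind_{\hat D}(X_{i-1})e_i=\sum_ie_i+o_p(\ep).$$
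Insert \eqref{dec} in \eqref{est} and use Lemmas \ref{ldec}(iii) and \ref{lcoarse}. This yields
$$\hat\theta_n-\theta=(1+o_p(1))\Big(\sum_ie_i+\hat C-\tilde C_{\hat D}+o_p(\ep)\Big).$$
Both theorems now follow from Lemma \ref{lfine} and \eqref{clte}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thlow}]
For $\gamma>1/4$ the bound is the usual one in the Gaussian model $V=0$. Let $\gamma\le1/4$, fix $\zeta\in(0,1]$, and put
$$h=\zeta n^{-2/(4\gamma+1)},\qquad a=c_0h^\gamma,\qquad\theta_0=\min\Theta,\qquad\theta'=\theta_0(1-a^2)^{-1/2}.$$
For independent uniform signs $(\omega_k)_{k\in\mathbb Z}$, let $m(x)=1+a\omega_k\sin(2\pi x/h)$ on the period $[kh,(k+1)h)$, and let $V=\frac{\theta'}2\log m$. If $c_0$ is a small constant and $n$ is large, $(\theta',V)$ satisfies A1. Denote the law of the data by $P_\omega$, and their law under $(\theta_0,0)$ by $P_0$. We shall prove
\begin{equation}\label{tv}
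\limsup_n\|E_\omega P_\omega-P_0\|_{TV}\le C\zeta^{2\gamma+1/2}.
\end{equation}

\emph{Step 1: homogenization.} On each period, $m$ has mean $1$ and $1/m$ has mean $\theta'/\theta_0$. Thus $M(x)=\int_0^xm$ maps each period onto itself. The function $\Psi(x)=\int_0^x(\theta'm-\theta_0/m)$ satisfies $|\Psi'|\le Ca$ and $|\Psi|\le Cah$.

Fix $x,y$, let $t=\Delta_n$, and put $f_s(z)=\varphi_{\theta_0s}(M(z)-M(x))$. The integral $\int f_s(z)q_{t-s}(z,y)m(z)\de z$ tends to $q_t(x,y)$ as $s\to0$ and to $f_t(y)$ as $s\to t$. Differentiating in $s$ and integrating by parts gives
$$f_t(y)-q_t(x,y)=\frac12\int_0^t\!\!\int\Psi'(z)\,\varphi'_{\theta_0s}(M(z)-M(x))\,m(z)\,\partial_zq_{t-s}(z,y)\,\de z\,\de s .$$
Use \eqref{gauss} with $\kappa=5/4$ and \eqref{grad}, and write $\varphi^*=\varphi_{3\theta_0t/2}(y-x)$. The inner integral is at most $Cas^{-1/2}(t-s)^{-1/2}\varphi^*$ in absolute value. We may also integrate by parts in $z$, using $\partial_z(m\,\partial_zq)=2m\,\partial_tq/\theta'$. This gives the second bound
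$$Cah\big\{s^{-1}(t-s)^{-1/2}+s^{-1/2}(t-s)^{-1}\big\}\varphi^* .$$
Use the second bound for $h^2\le s\le t-h^2$ and the first elsewhere. We find
$$|f_t(y)-q_t(x,y)|\le Cah\ep^{-1}(\log n)\,\varphi^* .$$
Since $\int(\varphi^*)^2/f_t\,\de y\le C$, the $\chi^2$ divergence of $q_t(x,\cdot)m$ from $f_tm$ is at most $Cn(ah\log n)^2$. Now $f_tm$ is the transition density of the chain $(M^{-1}(Y_i))$, where $(Y_i)$ has law $P_0$. By the chain rule for relative entropy and Pinsker's inequality, $P_\omega$ is within $Cnha\log n=o(1)$ of the law of this chain in total variation.

\smallskip
\emph{Step 2: independent positions.} Let $x_*=h\lfloor x/h\rfloor$. Let $(\tilde Y_i)$ start at $0$ and have transition density proportional to $\varphi_{\theta_0\Delta_n}(y_*-x_*)$. The $\chi^2$ divergence between one step of $Y$ and one step of $\tilde Y$ is $O(h^2/\ep^2)$. So their laws are within $Cnh\le C\zeta$ in total variation. It remains to compare $(\tilde Y_i)$ with the mixture over $\omega$ of $(M^{-1}(\tilde Y_i))$.

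\smallskip
\emph{Step 3: the mixture.} In both chains, the sequence of periods visited is the same random walk, independent of $\omega$. Given this sequence, the positions are independent, with density $1/h$ in the first chain and $m/h$ in the second. Let $n_k$ be the number of visits to period $k$, and put $Q=\sum_k\binom{n_k}2$. The conditional $\chi^2$ divergence of the mixture satisfies
$$1+\chi^2=\prod_k\frac{(1+a^2/2)^{n_k}+(1-a^2/2)^{n_k}}2\le e^{a^4Q},$$
because $\binom N{2r}\le\binom N2^r/r!$. The conditional total variation distance is therefore at most $\min(1,Ca^2\sqrt Q)$. By Step 2, at a cost $C\zeta$ we may average this bound under $P_0$, where
$$EQ\le C\sum_{i<j}h\,((j-i)\Delta_n)^{-1/2}\le Cn^2h .$$
As $a^2n\sqrt h=c_0^2\zeta^{2\gamma+1/2}$ and $\zeta\le\zeta^{2\gamma+1/2}$, this proves \eqref{tv}.

\smallskip
The two values of the parameter satisfy $\theta'-\theta_0\sim\frac12\theta_0c_0^2\zeta^{2\gamma}r_n$. For $\zeta$ small, the right side of \eqref{tv} is below $1/3$. The two error probabilities of any test between $P_0$ and the mixture then add up to at least $2/3$ for large $n$. This gives the first assertion, and also the second when $\gamma<1/4$.

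Let $\gamma=1/4$, and suppose that $T_n$ satisfies \eqref{clt} uniformly. The probability of $\{T_n>\theta_0\}$ tends to $1/2$ under $P_0$. Under the mixture its limit is at least $1/2+c\sqrt\zeta$. By \eqref{tv}, $c\sqrt\zeta\le C\zeta$ for all $\zeta\in(0,1]$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thcp}]
Let $k_0=\lfloor n\tau_0\rfloor$. Condition A1 is invariant under translation, so the previous results apply in each regime, conditionally on its starting value. Define $e_i$ with the parameters of the regime in force. For the increment containing the change, $Z_{k_0+1}^2=O_p(1)$, and we set $e_{k_0+1}=0$. By \eqref{dec} and Lemma \ref{ldec}(ii), uniformly over all stretches of $k$ consecutive indices in regime $j$,
\begin{equation}\label{str}
\Big|\sum(Z_i^2-\theta_j-ne_i)\Big|\le Ckn^{-\gamma}+o_p(1)\sqrt k .
\end{equation}
By A2 and Doob's inequality, uniformly in $k$,
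$$\frac1n\sum_{i\le k}Z_i^2=\theta_1\frac kn+\vartheta_n\Big(\frac kn-\tau_0\Big)^++o_p(\vartheta_n).$$

The index $\hat k_0$ maximizes $\sqrt{k(n-k)}/n$ times the absolute difference of the two segment means. After division by $|\vartheta_n|$, this criterion converges uniformly in $x=k/n$. The limit is $(1-\tau_0)\sqrt{x/(1-x)}$ for $x\le\tau_0$ and $\tau_0\sqrt{(1-x)/x}$ for $x\ge\tau_0$. Hence $\hat\tau_0\to\tau_0$ in probability, and the fitted means are $s_j=\theta_j+o_p(\vartheta_n)$.

Keeping these means fixed, we see that with probability tending to one $\hat k_0$ also maximizes
$$\Phi(k)=\vartheta_n\sum_{i\le k}\Big(\frac{s_1+s_2}2-Z_i^2\Big).$$
Put $\mathcal E_k=n\sum_{i\le k}e_i$. By \eqref{str}, uniformly in $k$,
\begin{align*}
\Phi(k)-\Phi(k_0)={}&-\tfrac12\vartheta_n^2|k-k_0|(1+o_p(1))-\vartheta_n(\mathcal E_k-\mathcal E_{k_0})\\
&+o_p\big(|\vartheta_n|\,|k-k_0|^{1/2}\big)+O_p(|\vartheta_n|).
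\end{align*}
Doob's inequality on dyadic ranges of $|k-k_0|$ gives, for $A\ge1$,
$$E\max_{|k-k_0|\ge A/\vartheta_n^2}\frac{|\mathcal E_k-\mathcal E_{k_0}|}{|\vartheta_n|\,|k-k_0|}\le CA^{-1/2}.$$
Thus $\hat k_0-k_0=O_p(\vartheta_n^{-2})$. Suppose that $\vartheta_n\to0$, and take $k=k_0+\lfloor2\theta_1^2v/\vartheta_n^2\rfloor$. By Lemma \ref{ldec}(i) and the functional martingale central limit theorem, $(\Phi(k)-\Phi(k_0))/(2\theta_1^2)$ converges weakly on compact sets to $\mathcal W(v)-|v|/2$. This process has a unique maximizer almost surely, so the limit law of $\hat\tau_0$ follows as in Bai (1994).

By A2, $\hat k_0-k_0=o_p(b_n)$. With probability tending to one, $(k_-,k_+)$ therefore takes one of at most two deterministic values, each with $k_-\le k_0<k_+$. After rescaling time and enlarging $\Theta$, Theorems \ref{thrate} and \ref{thclt} apply to each of the corresponding stretches of data. This gives $\hat\theta_j-\theta_j=O_p(r_n)$. For $\gamma>1/4$, since $b_n=o(n)$, it gives
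$$\hat\theta_1-\theta_1=\frac1{\tau_0}\sum_{i\le k_0}e_i+o_p(\ep),\qquad\hat\theta_2-\theta_2=\frac1{1-\tau_0}\sum_{i>k_0}e_i+o_p(\ep).$$
The martingale central limit theorem completes the proof.
\end{proof}

\end{document}
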